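\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\aran}{aran}
\DeclareMathOperator{\dv}{div}
\newcommand{\cR}{\textup{(R)}}
\newcommand{\cRs}{\textup{(R$^*$)}}
\newcommand{\cS}{\textup{(S)}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\title{\bf On Wellposedness of Irregular Dissipative Differential-Algebraic Equations as Singular Limits}
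\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers differential-algebraic equations $\frac{d}{dt}Ex=Ax+E^{1/2}f$ on a separable complex Hilbert space, with $E$ bounded and nonnegative and $A$ maximal dissipative. No regularity, closed-range or kernel condition is imposed. The system is called determinate if the energy variable $E^{1/2}x$ has a weak limit whenever coercive operators $M_n$, tending strongly to zero, are added to the leading coefficient. We prove that this is the case if and only if at least one of three conditions holds: an approximate partial surjectivity condition, the same condition for $A^*$, or a sector condition. The limit is then governed by a contraction semigroup. If all three fail, every linear time-invariant selection of weak solutions that obeys the energy inequality occurs as a limit, even with $\|M_n\|\to0$. These limits include a continuum of semigroups and a continuum of evolutions with memory. We also show that the system is determinate for every $E\ge0$ exactly when the numerical range of the inverse relation $A^{-1}$ lies in a sector of opening less than $\pi$. The results are applied to acoustics and poroelasticity.
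\end{abstract}

\section{Introduction}

Many infinite-dimensional differential-algebraic equations (DAEs) are obtained from an evolution equation by neglecting a small inertia, compressibility or permittivity. Quasi-static poroelasticity, incompressible flow and the eddy current model are of this kind \cite{MMW,PPTW,ZM}. In the linear case such models take the form
\begin{equation}\label{dae}
\frac{d}{dt}Ex(t)=Ax(t)+E^{1/2}f(t),\qquad t\ge0,
\end{equation}
on a separable complex Hilbert space $\cX$. Throughout, $E=E^*\ge0$ is bounded and $A$ is maximal dissipative, that is, $A$ generates a contraction semigroup. The forcing acts on the energy variable $E^{1/2}x$. The pencil $sE-A$ is \emph{irregular} if it has no bounded inverse for any $s\in\C$.

For regular pencils, solvability has been studied through radiality \cite{SF,JM} and through dissipative Hamiltonian structure \cite{ZM}. For irregular dissipative pencils, uniqueness of solutions is characterized in \cite{MMW}. Existence was obtained by Showalter \cite[Chapter 5]{Sh} under a partial surjectivity condition. Alalabi, Bociu, Jacob and Morris \cite{ABJM} recently showed that the condition
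\begin{equation}\label{ps}
\ran E\subseteq\ran(E-A),
\end{equation}
together with a closed-range and a kernel assumption, yields a contraction semigroup on the dynamic subspace. There are closely related results for forms. Arendt and ter Elst \cite{AtE} treat degenerate sectorial forms and their regularization. Ter Elst, Sauter and Vogt \cite{ESV} characterize when a bounded accretive form induces an m-accretive operator, show that this can fail, and study approximation when it holds. A similar maximality question arises for compositions of Dirac structures \cite{KZSB}.

Two questions remain. Is a condition like \eqref{ps} necessary, and what does \eqref{dae} describe when it fails? We answer them by restoring the neglected term. For a coercive operator $M$, the system
\begin{equation}\label{reg}
(E+M)\dot x(t)=Ax(t)+E^{1/2}f(t)
\end{equation}
is a wellposed evolution equation. We call \eqref{dae} \emph{determinate} if the energy variable of \eqref{reg}, started from rest, converges weakly however $M$ tends strongly to zero. The main result, Theorem \ref{main}, states that \eqref{dae} is determinate if and only if at least one of the following holds:
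\begin{itemize}
\item[\cR] $\ran E\subseteq\aran(E-A)$;
\item[\cRs] $\ran E\subseteq\aran(E-A^*)$;
\item[\cS] the set $\{\langle x,(E-A)x\rangle:x\in D(A),\ \|(E-A)x\|=1\}$ lies in a sector of opening less than $\pi$.
\end{itemize}
Here $\aran$ is an approximate range, defined in Section \ref{sec-range}, which contains the range. Thus \cR{} relaxes \eqref{ps}. For real systems \cS{} implies the other two conditions, so approximate partial surjectivity of the system or of its adjoint is necessary as well as sufficient.

A determinate system evolves by a contraction semigroup. Otherwise the equation and the energy inequality are the only restrictions on a linear time-invariant limit: every solution map compatible with them is obtained from perturbations $M$ of arbitrarily small norm. This resembles Weyl's alternative between the limit point and limit circle cases. The second case already occurs for the acoustic equations in the plane. We also characterize the operators $A$ for which every $E\ge0$ gives a determinate system (Theorem \ref{all}).

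Several ingredients are classical. Lemma \ref{param} adapts \v Straus's parametrization of generalized resolvents \cite{St}; see also \cite{LT}. The idea that generalized resolvents arise as limits of ordinary ones goes back to Carleman, Stone and Naimark \cite{Na}. The approximate range is built from Fitzpatrick's function \cite{Fi}, and regularized compositions of monotone operators are studied in \cite{PRT}. The sufficiency of \cS{} is a variant of the form method of \cite{AtE}. The principal new step is Theorem \ref{realize}, in which $A$ stays fixed and only $E$ is perturbed. Combined with the duality formulas of Proposition \ref{gap}, it gives the necessity of the three conditions.

The paper is organized as follows. Section \ref{sec-weak} constructs weak solutions and relates them to the range conditions. Section \ref{sec-sector} identifies the singular limits, first when \cS{} holds and then when it fails. Section \ref{sec-main} contains the main theorem and a comparison with \cite{ABJM}. Section \ref{sec-all} treats arbitrary $E$ and a coupled system.

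\medskip
\noindent\textit{Notation.} Inner products are linear in the first argument, $\R_+=[0,\infty)$ and $\C_+=\{s:\Re s>0\}$. We write $\sigma=\Re s$, and $\hat f$ is the Laplace transform of $f$. A bounded operator $M$ is coercive if $M=M^*\ge cI$ for some $c>0$. Sectors may have any vertex and any direction. The system is \emph{real} if $E$ and $A$ commute with a conjugation $x\mapsto\bar x$.

\section{Weak Solutions of Irregular Systems}\label{sec-weak}

Put $C:=E^{1/2}$ and $\cX_1:=\overline{\ran E}$. The form $-\Re\langle Ax,x\rangle$ is nonnegative on $D(A)$. Let $\cY$ be the associated Hilbert space, obtained by factoring out null vectors and completing, and let $G:D(A)\to\cY$ be the canonical map. Then $G$ is bounded in the graph norm, $\cY$ is separable, and
\begin{equation}\label{green}
\langle Ax,z\rangle+\langle x,Az\rangle=-2\langle Gx,Gz\rangle,\qquad x,z\in D(A).
\end{equation}
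The energy balance controls $u=Cx$ and $w=Gx$, but not $x$. We therefore formulate the equation in terms of $u$ and $w$, using the closed subspace
\[
\cG:=\Big\{(u,y,w)\in\cX_1\times\cX_1\times\cY:\ (u,Cy,w)\in\overline{\{(Cx,Ax,Gx):x\in D(A)\}}\Big\}.
\]

\begin{defn}
Let $f\in L^1(\R_+;\cX_1)$. A pair $(u,w)\in L^\infty(\R_+;\cX_1)\times L^2(\R_+;\cY)$ is a \emph{weak solution} of \eqref{dae}, with zero initial value, if
\[
\Big(\int_0^tu,\ \ u(t)-\int_0^tf,\ \ \int_0^tw\Big)\in\cG\qquad\text{for almost every }t.
\]
A \emph{passive map} is a linear map $\Phi:f\mapsto(u,w)$ from $L^1(\R_+;\cX_1)$ to $C_b(\R_+;\cX_1)\times L^2(\R_+;\cY)$ that commutes with right shifts and satisfies
\begin{equation}\label{energy}
\|u(t)\|^2+2\int_0^t\|w\|^2\le2\Re\int_0^t\langle f,u\rangle,\qquad t\ge0.
\end{equation}
Its first component $f\mapsto u$ is its \emph{response}. If $\Phi f$ is a weak solution for every $f$, then $\Phi$ is a \emph{passive solution map}.
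\end{defn}

By uniqueness of the Laplace transform, $(u,w)$ is a weak solution if and only if
\begin{equation}\label{laplace}
\big(\hat u(s),\,s\hat u(s)-\hat f(s),\,\hat w(s)\big)\in\cG,\qquad s\in\C_+.
\end{equation}
We say that passive maps converge \emph{weakly} if, for every $f$, we have $u_n(t)\rightharpoonup u(t)$ for all $t$ and $w_n\rightharpoonup w$. They converge \emph{strongly} if, for every $f$, we have $u_n\to u$ uniformly and $w_n\to w$ in $L^2$ on bounded intervals.

\begin{lemma}\label{transfer}
\begin{enumerate}
\item A passive map has a holomorphic transfer function $(F,W):\C_+\to\mathcal L(\cX_1,\cX_1\times\cY)$, with $\hat u=F\hat f$ and $\hat w=W\hat f$. It satisfies
\begin{equation}\label{freq}
\sigma\|F(s)h\|^2+\|W(s)h\|^2\le\Re\langle h,F(s)h\rangle,\qquad h\in\cX_1.
\end{equation}
\item If the transfer functions of passive maps $\Phi_n$ converge pointwise in the weak (strong) operator topology, then $\Phi_n$ converges weakly (strongly) to a passive map with the limiting transfer function.
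\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{energy},
\begin{equation}\label{bounds}
\|u\|_\infty\le2\|f\|_1,\qquad\|w\|_2^2\le2\|f\|_1^2.
\end{equation}
Thus $\Phi$ is bounded, and so it commutes with convolution by scalar $L^1$ functions. Hence $\hat\psi\,\widehat{\Phi(\phi h)}=\hat\phi\,\widehat{\Phi(\psi h)}$ for scalar $\phi,\psi\in L^1$. The choice $\psi(t)=e^{-t}$ defines $(F,W)$, and the functions $\phi h$ span a dense subspace. The choice $\phi(t)=e^{-\bar st}$ and \eqref{bounds} show that $(F,W)$ is bounded on vertical lines.

Now apply \eqref{energy} to $f(t)=e^{st}1_{[0,\tau]}(t)h$, multiply by $\sigma e^{-2\sigma t}$ and integrate over $\R_+$. By Plancherel's theorem, \eqref{freq} holds after averaging over $s+i\R$ against the Fej\'er kernel with parameter $\tau$. Letting $\tau\to\infty$ gives \eqref{freq}.

For the second statement, \eqref{freq} gives the uniform bounds $\|F_n(s)\|\le\sigma^{-1}$ and $\|W_n(s)\|\le\sigma^{-1/2}$. For $f=\phi h$ with $\phi\in C_c^\infty(0,\infty)$, convergence follows from Laplace inversion along $\Re s=1$ and dominated convergence. It extends to all $f$ by \eqref{bounds}. Shift invariance passes to the limit, and so does \eqref{energy}, by weak lower semicontinuity.
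\end{proof}

Let $M$ be coercive and put $\|x\|_M^2:=\langle(E+M)x,x\rangle$. A bounded dissipative perturbation of $A$ is maximal dissipative. Hence $s(E+M)-A$ is boundedly invertible for $s\in\C_+$, and $(E+M)^{-1}A$ generates a contraction semigroup for $\|\cdot\|_M$. For smooth $f$ and $x(0)=0$, the solution of \eqref{reg} satisfies
\[
\|x(t)\|_M^2+2\int_0^t\|Gx\|^2=2\Re\int_0^t\langle f,Cx\rangle .
\]
Therefore $f\mapsto(Cx,Gx)$ extends to a passive map $\Phi_M$. Its transfer function is $(C,G)(s(E+M)-A)^{-1}C$.

\begin{defn}
A \emph{regularization} is a sequence of coercive operators $M_n$ that converges strongly to zero. System \eqref{dae} is \emph{determinate} if, for every regularization, every $f\in L^1(\R_+;\cX_1)$ and every $t\ge0$, the responses $u_n(t)$ of $\Phi_{M_n}$ converge weakly.
\end{defn}

Interlacing two regularizations shows that the limit is then independent of the regularization.

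For $g=(u,y,w)$ and $g'=(u',y',w')$ in $\cG$, define the Hermitian form
\[
[g,g']:=-\langle y,u'\rangle-\langle u,y'\rangle-2\langle w,w'\rangle .
\]
By \eqref{green}, $[g,g]=0$ if $(u,Cy,w)=(Cx,Ax,Gx)$ for some $x\in D(A)$. In general $[g,g]$ measures a loss of power that $G$ does not account for. We call a holomorphic function $(F,W)$ on $\C_+$ \emph{admissible} if
\[
g_sh:=\big(F(s)h,\ sF(s)h-h,\ W(s)h\big)\in\cG\quad\text{and}\quad[g_sh,g_sh]\ge0
\]
for all $s\in\C_+$ and $h\in\cX_1$. The inequality is \eqref{freq}. By \eqref{laplace}, a passive map is a passive solution map exactly when its transfer function is admissible.

\begin{proposition}\label{exist}
Every regularization has a subsequence along which the transfer functions converge pointwise in the weak operator topology and $\Phi_{M_n}$ converges weakly to a passive solution map. If the limit satisfies $[g_sh,g_sh]=0$ for all $s$ and $h$, this convergence is strong.
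\end{proposition}

\begin{proof}
Montel's theorem and separability give a subsequence along which the transfer functions converge to some $(F,W)$. Lemma \ref{transfer} gives a passive limit map. The vectors $x_n:=(s(E+M_n)-A)^{-1}Ch$ satisfy
\begin{equation}\label{xn}
Ax_n=C(sCx_n-h)+sM_nx_n,\qquad \sigma\|x_n\|_{M_n}^2+\|Gx_n\|^2=\Re\langle h,Cx_n\rangle .
\end{equation}
Thus $M_n^{1/2}x_n$ is bounded. Since $M_n^{1/2}\to0$ strongly, $M_nx_n\rightharpoonup0$. Closed subspaces are weakly closed, so $g_sh\in\cG$.

If $[g_sh,g_sh]=0$, then \eqref{xn} gives
\[
\limsup\big(\sigma\|Cx_n\|^2+\|Gx_n\|^2\big)\le\sigma\|F(s)h\|^2+\|W(s)h\|^2.
\]
Hence $(Cx_n,Gx_n)$ converges in norm, and Lemma \ref{transfer} applies again.
\end{proof}

In particular, weak solutions exist for every $f$.

\subsection{Parametrization}

On $\cG$ we use the coordinates $a:=u-y\in\cX_1$ and $b=(b_1,b_2):=(u+y,2w)\in\cX_1\times\cY$. In these coordinates,
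\begin{equation}\label{scatter}
2[g,g']=\langle a,a'\rangle-\langle b,b'\rangle .
\end{equation}
The values of $b$ that occur with $a=0$ form the closed subspace
\[
\cN:=\{(u,w):(u,u,w)\in\cG\}.
\]
By Proposition \ref{exist} at $s=1$, every $a\in\cX_1$ occurs with some $b$ such that $\|b\|\le\|a\|$. Projecting $b$ onto $\cN^\perp$ defines a linear contraction $K=(K_1,K_2):\cX_1\to\cN^\perp$. Put
\[
\Delta:=(I-K^*K)^{1/2},\qquad\cD:=\overline{\ran\Delta}.
\]
Then the elements of $\cG$ are given by
\begin{equation}\label{Gform}
b=Ka+\nu,\quad a\in\cX_1,\ \nu\in\cN,\qquad\text{and}\qquad2[g,g]=\|\Delta a\|^2-\|\nu\|^2 .
\end{equation}

\begin{lemma}\label{param}
Admissible functions correspond bijectively to holomorphic functions $\omega:\C_+\to\mathcal L(\cD,\cN)$ with $\|\omega(s)\|\le1$. With $\Theta=(\Theta_1,\Theta_2):=K+\omega\Delta$ and $Z(s):=(s+1)I+(s-1)\Theta_1(s)$, the correspondence is
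\begin{equation}\label{FW}
F=(I+\Theta_1)Z^{-1},\qquad W=\Theta_2Z^{-1},
\end{equation}
and $\{g_sh:h\in\cX_1\}$ is the graph $b=\Theta(s)a$. The functions $F$ and $\Theta_1$ determine each other. Moreover, $\Theta_1$ is constant if and only if
\begin{equation}\label{resolvent}
F(s)=(sI-A_0)^{-1}P_0,
\end{equation}
where $P_0$ is the orthogonal projection onto a closed subspace $\cX_0\subseteq\cX_1$ and $A_0$ generates a contraction semigroup on $\cX_0$.
\end{lemma}

\begin{proof}
Let $(F,W)$ be admissible. The coordinates of $g_sh$ are $a(s)h$ and $b(s)h$, where $a(s)=I+(1-s)F(s)$, and
\begin{equation}\label{hab}
2h=(s+1)a(s)h+(s-1)b_1(s)h,\qquad\|b(s)h\|\le\|a(s)h\|.
\end{equation}
So $a(s)$ is bounded below, locally uniformly in $s$. The set where it is invertible is therefore open and closed in $\C_+$, and it contains $s=1$. Thus $\Theta:=ba^{-1}$ is holomorphic on $\C_+$. By \eqref{Gform}, $\Theta(s)-K$ maps into $\cN$ and $\|(\Theta(s)-K)a\|\le\|\Delta a\|$. This determines $\omega$, and \eqref{hab} gives \eqref{FW}. Conversely, for any $\omega$ the operator $\Theta(s)$ is a contraction, $Z(s)$ is invertible because $|s-1|<|s+1|$, and \eqref{FW} is admissible by \eqref{Gform}. Also $\Theta_1=2Fa^{-1}-I$, so $F$ determines $\Theta_1$.

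If \eqref{resolvent} holds, the resolvent identity reads $F(s)=F(1)a(s)$, and so $\Theta_1(s)=2F(1)-I$. Conversely, let $\Theta_1$ be constant. Since it is a contraction, $\ker(I+\Theta_1)$ reduces it. On the orthogonal complement $\cX_0$ of this kernel in $\cX_1$, define $A_0(I+\Theta_1)a:=(\Theta_1-I)a$. This operator is densely defined and dissipative, and $(sI-A_0)(I+\Theta_1)=Z(s)$ on $\cX_0$. The Lumer--Phillips theorem and \eqref{FW} give \eqref{resolvent}.
\end{proof}

\subsection{Range Conditions}\label{sec-range}

Let $T$ be $E-A$ or $E-A^*$. For $v\in\cX$, define
\[
\gamma_T(v):=\inf_{\phi\in\cX}\ \sup_{x\in D(T)}\Re\langle v-Tx,x-\phi\rangle,\qquad\aran T:=\{v\in\cX:\gamma_T(v)=0\}.
\]
For $x=(I+T)^{-1}(v+\phi)$ the inner product equals $\|x-\phi\|^2$. Hence the supremum is nonnegative, and it vanishes exactly when $\phi\in D(T)$ and $T\phi=v$. So $v\in\ran T$ means that the infimum is zero and is attained, whereas $v\in\aran T$ only requires it to be zero.

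\begin{proposition}\label{gap}
Let $P_\cN$ be the orthogonal projection onto $\cN$. For $h\in\cX_1$,
\[
\gamma_{E-A}(Ch)=\tfrac14\|\Delta h\|^2,\qquad\gamma_{E-A^*}(Ch)=\tfrac14\|P_\cN(h,0)\|^2.
\]
Consequently, \cR{} holds if and only if $\Delta=0$, and \cRs{} holds if and only if $\cN\subseteq\{0\}\times\cY$.
\end{proposition}

\begin{proof}
Let $T=E-A$, and let $\cV$ be the closure of $\{(Cx,Gx,Tx):x\in D(A)\}$. Then $(u,y,w)\in\cG$ if and only if $(u,w,C(u-y))\in\cV$. Define
\[
\psi(v):=\sup\{\Re\langle h,u\rangle-\|u\|^2-\|w\|^2:(u,w,v)\in\cV\},\qquad\sup\emptyset:=-\infty .
\]
This function is concave and bounded above, and $\psi(0)\ge0$. It is upper semicontinuous, because near-maximizers along a sequence on which $\psi$ is bounded below have a weakly convergent subsequence. By the Fenchel--Moreau theorem, $\psi$ is the infimum of its continuous affine majorants:
\begin{equation}\label{dual}
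\psi(v)=\inf_{\phi\in\cX}\ \sup_{x\in D(A)}\Re\big(\langle Ch-Tx,x\rangle+\langle Tx-v,\phi\rangle\big).
\end{equation}
For $v=Ch$ the right side is $\gamma_T(Ch)$. The left side is the supremum of $\frac12[g,g]$ over $g\in\cG$ with $a=h$, which is $\frac14\|\Delta h\|^2$ by \eqref{Gform}.

For $v=0$ the left side of \eqref{dual} is $\frac14\|P_\cN(h,0)\|^2$. Replace $\phi$ by $-\phi$ on the right. It remains to show, for fixed $\phi$, that the functions
\[
\alpha(x):=\Re\big(\langle Ch,x\rangle-\langle Tx,x+\phi\rangle\big),\qquad\beta(z):=\Re\langle Ch-T^*z,z-\phi\rangle
\]
have equal suprema over $D(T)$ and $D(T^*)$, respectively. Expanding gives
\[
\beta(z)-\alpha(x)=\Re\langle Ch-T^*z-Tx,\ z-\phi-x\rangle .
\]
Given $x$, surjectivity of $I+T^*$ provides a $z$ for which the two entries on the right are equal, so that $\beta(z)\ge\alpha(x)$. Given $z$, surjectivity of $I+T$ provides an $x$ for which they are opposite, so that $\beta(z)\le\alpha(x)$. This proves the second formula.

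The last assertion follows because $\ran E=C(\ran C)$ and $\ran C$ is dense in $\cX_1$.
\end{proof}

\begin{rem}\label{skew}
Let $A$ be skew-adjoint, $T=E-A$ and $h\in\cX_1$. If the supremum in $\gamma_T(Ch)$ is finite, then $x\mapsto\langle Tx,\phi\rangle$ is bounded, so $\phi\in D(A)$. The substitution $x=\phi+z$ turns the supremum into $\sup_z(\Re\langle Ch-T\phi,z\rangle-\|Cz\|^2)$. This equals $\frac14\|k\|^2$ if $Ch-T\phi=Ck$ with $k\in\cX_1$, and is infinite otherwise. In this case \cR{} therefore says that $\{h\in\cX_1:Ch\in\ran(E-A)\}$ is dense in $\cX_1$.
\end{rem}

\section{Singular Limits}\label{sec-sector}

On $D(A)$ define the seminorm
\[
|x|_E^2:=\|Cx\|^2+\|Gx\|^2+\|Ax\|^2 .
\]
With $T=E-A$, its square is comparable to $\Re\langle x,Tx\rangle+\|Tx\|^2$. A subset of $\overline{\C_+}$ lies in a sector of opening less than $\pi$ if and only if $\Im\zeta/(1+\Re\zeta)$ is bounded above or bounded below on it. Indeed, such a sector cannot have both $i$ and $-i$ as asymptotic directions, and either bound defines such a sector. Hence \cS{} holds if and only if there are $\eta\in\{1,-1\}$ and $c\ge0$ with
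\begin{equation}\label{semi}
\eta\Im\langle Ax,x\rangle\ge-c|x|_E^2,\qquad x\in D(A).
\end{equation}

\subsection{Semibounded Forms}

\begin{proposition}\label{sector}
If \cS{} holds, then $\Phi_{M_n}$ converges strongly for every regularization, and the limit has constant $\Theta$. If \eqref{semi} holds for both signs $\eta$, then \cR{} and \cRs{} hold. In particular, \cS{} implies \cR{} and \cRs{} for real systems.
\end{proposition}

\begin{proof}
Let $\mathcal H$ be the Hilbert space associated with the form
\[
q(x):=\eta\Im\langle Ax,x\rangle+(c+1)|x|_E^2\ \ge\ |x|_E^2
\]
on $D(A)$. The maps $C$, $G$ and $A$ extend boundedly to $\mathcal H$. Since $|\langle Ax,x\rangle|\le c'q(x)$, polarization shows that $\langle Ax,z\rangle$ extends to a bounded form $\mathfrak a$ on $\mathcal H$, with $\Re\mathfrak a(\xi,\xi)=-\|G\xi\|^2$. If $A\xi=Cy$, then $\mathfrak a(\xi,z)=\langle y,Cz\rangle$ for $z\in D(A)$, and by continuity also for $z=\xi$. Therefore $[g,g]=0$ on the subspace
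\[
\cG_0:=\{(C\xi,y,G\xi):\xi\in\mathcal H,\ y\in\cX_1,\ A\xi=Cy\}\subseteq\cG .
\]
By \eqref{scatter}, $\cG_0$ is the graph of an isometry $a\mapsto b$.

Consider a subsequence as in Proposition \ref{exist}. By \eqref{xn}, both $|x_n|_E$ and $\langle Ax_n,x_n\rangle=s\|x_n\|_{M_n}^2-\langle h,Cx_n\rangle$ are bounded. So $(x_n)$ has a weak limit point in $\mathcal H$, which shows that $g_sh\in\cG_0$. Thus $\Theta(s)$ is the above isometry, for every $s$ and every such subsequence. Proposition \ref{exist} now gives strong convergence of the whole sequence.

If \eqref{semi} holds for both signs, then $q$ is comparable to $|\cdot|_E^2$, so $\cG_0=\cG$. By \eqref{Gform}, $\Delta=0$ and $\cN=\{0\}$. For a real system, replacing $x$ by $\bar x$ reverses the sign in \eqref{semi}.
\end{proof}

\subsection{Realization of Passive Solution Maps}

If \cS{} fails, then for each sign there is a sequence in $D(A)$ with
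\begin{equation}\label{null}
|z_n|_E\to0,\qquad\langle Az_n,z_n\rangle\to\pm i .
\end{equation}
Adding such a vector to an approximate solution hardly changes its energy, dissipation or residual. It does change the pairing of the solution with its residual. The next lemma uses this to prescribe that pairing. Linear maps on $\C^N$ carry the operator norm.

\begin{lemma}\label{flex}
Suppose that \cS{} fails. Let $(u,y,w):\C^N\to\cG$ be linear, and let $B\in\C^{N\times N}$ satisfy
\[
B+B^*=-u^*y-y^*u-2w^*w .
\]
For every $\varepsilon>0$ there is a linear map $x:\C^N\to D(A)$ such that, with $r:=Ax-Cy$,
\[
\|Cx-u\|<\varepsilon,\qquad\|Gx-w\|<\varepsilon,\qquad\|r\|<\varepsilon,\qquad\|x^*r-B\|<\varepsilon .
\]
\end{lemma}

\begin{proof}
By the definition of $\cG$, the first three quantities can be made arbitrarily small. By \eqref{green},
\[
x^*r+r^*x=-(Cx)^*y-y^*(Cx)-2(Gx)^*(Gx).
\]
We may thus fix $x$ so that the first three inequalities hold and the Hermitian part of $B-x^*r$ has norm less than $\varepsilon$. The skew-Hermitian part is a finite sum of terms $\pm i\ell^*\ell$, where $\ell:\C^N\to\C$ is linear.

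For one such term, take $z_n$ from \eqref{null} with the same sign and replace $x$ by $x+z_n\ell$. The changes in $Cx$, $Gx$ and $r$ tend to zero. The change in $x^*r$ is
\[
x^*(Az_n)\ell+(z_n\ell)^*r+\langle Az_n,z_n\rangle\ell^*\ell .
\]
The first term tends to zero because $x$ is fixed. So does the second, since for $\xi\in\C^N$, by \eqref{green},
\[
\langle r\xi,z_n\rangle=-\langle x\xi,Az_n\rangle-2\langle Gx\xi,Gz_n\rangle-\langle y\xi,Cz_n\rangle\to0 .
\]
The third tends to $\pm i\ell^*\ell$. Removing the terms one after another, each time with $n$ sufficiently large, proves the lemma.
\end{proof}

\begin{theorem}\label{realize}
Suppose that \cS{} fails, and let $(F,W)$ be admissible. Then there are coercive operators $M_n$ with $\|M_n\|\to0$ such that $\Phi_{M_n}$ converges strongly to a passive solution map with transfer function $(F,W)$. Each $M_n$ is the sum of a positive multiple of $I$ and a nonnegative operator of finite rank.
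\end{theorem}

\begin{proof}
We first approximate finitely many values. Fix $\varepsilon\in(0,1)$, points $s_1,\dots,s_N\in[1,2]$, not necessarily distinct, and vectors $h_1,\dots,h_N\in\cX_1$. Let $(u,y,w):\C^N\to\cG$ send the unit vector $e_k$ to $g_{s_k}h_k$. Define
\[
\Lambda:=\operatorname{diag}(s_1,\dots,s_N),\qquad\langle\Pi e_k,e_l\rangle:=\frac{[g_{s_k}h_k,g_{s_l}h_l]}{s_k+s_l}.
\]
For a holomorphic contraction-valued function $\Theta$ on $\C_+$, the Pick kernel $(I-\Theta(t)^*\Theta(s))/(s+\bar t)$ is positive semidefinite. This is the contractivity of the adjoint of multiplication by $\Theta(\bar s)^*$ on the Hardy space, tested on reproducing kernels. By \eqref{scatter} and Lemma \ref{param}, it follows that $\Pi\ge0$.

The matrix $B:=\Pi\Lambda$ satisfies the hypothesis of Lemma \ref{flex}. Let $x$ and $r$ be given by that lemma, and put $\rho:=r\Lambda^{-1}$. Then $\|\rho\|<\varepsilon$ and $\|\rho^*x-\Pi\|<\varepsilon$. Choose $\mu\in(0,\varepsilon]$ with $\mu\|x\|^2\le\varepsilon$, and set
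\[
V:=\rho(\Pi+\varepsilon I)^{-1/2},\qquad M:=VV^*+\mu I .
\]
Then $M$ is coercive and $\|M\|\le2\varepsilon$. Moreover,
\[
VV^*x-\rho=V\theta,\qquad\theta:=(\Pi+\varepsilon I)^{-1/2}(\rho^*x-\Pi-\varepsilon I),\qquad\|\theta\|\le2\sqrt\varepsilon .
\]

We compare $xe_k$ with the exact solution of the regularized equation. Let
\[
\xi:=xe_k-(s_k(E+M)-A)^{-1}Ch_k .
\]
Since $Axe_k=C(s_kue_k-h_k)+s_k\rho e_k$, we have
\[
(s_k(E+M)-A)\xi=s_k\big(C(Cx-u)+V\theta+\mu x\big)e_k .
\]
Take the real part of the inner product with $\xi$. As $\|\xi\|_M^2=\|C\xi\|^2+\|V^*\xi\|^2+\mu\|\xi\|^2$, the Cauchy--Schwarz inequality gives
\[
s_k\|\xi\|_M^2+\|G\xi\|^2\le s_k(\varepsilon^2+4\varepsilon+\varepsilon)^{1/2}\|\xi\|_M .
\]
Hence $\|C\xi\|$ and $\|G\xi\|$ are at most $\sqrt{6\varepsilon}$. The transfer function $(F_M,W_M)$ of $\Phi_M$ therefore satisfies, for all $k$,
\[
\|F_M(s_k)h_k-F(s_k)h_k\|\le4\sqrt\varepsilon,\qquad\|W_M(s_k)h_k-W(s_k)h_k\|\le4\sqrt\varepsilon .
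\]

Now enumerate the pairs $(s,h)$ with $s\in[1,2]$ rational and $h$ in a countable dense subset of $\cX_1$. Construct $M_n$ from the first $n$ pairs with $\varepsilon=1/(n+1)$. The transfer functions are locally uniformly bounded on $\C_+$. By Vitali's theorem for vector-valued functions \cite[Theorem 2.1]{AN} and density, they converge strongly to $(F,W)$ at every point of $\C_+$. Lemma \ref{transfer} completes the proof.
\end{proof}

\section{Semigroup Generation and Determinacy}\label{sec-main}

\begin{theorem}\label{main}
Let $E\ge0$ be bounded and let $A$ be maximal dissipative. System \eqref{dae} is determinate if and only if at least one of \cR, \cRs{} and \cS{} holds. More precisely:
\begin{enumerate}
\item Suppose that one of the conditions holds. Then there are a closed subspace $\cX_0\subseteq\cX_1$, with orthogonal projection $P_0$, and a contraction semigroup $e^{tA_0}$ on $\cX_0$ with the following property. Let $(M_n)$ be a regularization, let $f\in L^1(\R_+;\cX_1)$, and let $x_n$ be mild solutions of \eqref{reg} with $M=M_n$ such that $Cx_n(0)\to u_0\in\cX_0$ and $M_n^{1/2}x_n(0)\to0$. Then
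\begin{equation}\label{limit}
Cx_n(t)\rightharpoonup e^{tA_0}u_0+\int_0^te^{(t-\tau)A_0}P_0f(\tau)\,d\tau,\qquad t\ge0 .
\end{equation}
Under \cR{} or \cS, the convergence is in norm, uniformly on bounded intervals.
\item Suppose that all three conditions fail. Then the weak limits of $\Phi_{M_n}$ along regularizations are exactly the passive solution maps, and each of them is a strong limit with $\|M_n\|\to0$. Their responses include a continuum that are of the form \eqref{limit}, with $u_0=0$, and a continuum that are not.
\end{enumerate}
\end{theorem}

\begin{proof}
Under \cR{} we have $\Delta=0$. There is then only one admissible function, and its $\Theta=K$ is a constant isometry. By Proposition \ref{exist}, $\Phi_{M_n}$ converges strongly. Under \cS{} the same conclusion is Proposition \ref{sector}. Under \cRs{} we have $\cN\subseteq\{0\}\times\cY$, so $\Theta_1=K_1$ for every admissible function. All subsequential limits then have the same $F$, and the responses converge weakly. In each case $\Theta_1$ is constant, and Lemma \ref{param} gives \eqref{limit} for $x_n(0)=0$.

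By linearity it remains to treat $f=0$. For $\delta>0$, let $\xi_n$ solve \eqref{reg} with $M=M_n$, $\xi_n(0)=0$ and forcing $\delta^{-1}1_{[0,\delta]}u_0$. Since $\|(E+M)^{-1}Ch\|_M\le\|h\|$, we have $\|\xi_n(\delta)\|_{M_n}\le\|u_0\|$. By the case already proved, $C\xi_n(\delta+t)$ converges in the asserted sense to $e^{tA_0}u_\delta$, where $u_\delta:=\delta^{-1}\int_0^\delta e^{\tau A_0}u_0\,d\tau$. Expanding the square gives
\[
\limsup_{n\to\infty}\|\xi_n(\delta)-x_n(0)\|_{M_n}^2\le2\Re\langle u_0-u_\delta,u_0\rangle .
\]
By contractivity, $\|C\xi_n(\delta+t)-Cx_n(t)\|\le\|\xi_n(\delta)-x_n(0)\|_{M_n}$ for all $t$. Since $u_\delta\to u_0$ as $\delta\to0$, the first statement follows.

Now let all three conditions fail. The description of the limits follows from Proposition \ref{exist} and Theorem \ref{realize}. By Proposition \ref{gap} there are unit vectors $d\in\cD$ and $\nu=(\nu_1,\nu_2)\in\cN$ with $\nu_1\ne0$. For a scalar holomorphic function $\varphi$ on $\C_+$ with $|\varphi|\le1$, take $\omega(s)=\varphi(s)\langle\cdot,d\rangle\nu$. Then
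\[
\Theta_1(s)=K_1+\varphi(s)\langle\cdot,\Delta d\rangle\nu_1,\qquad\Delta d\ne0 .
\]
By Theorem \ref{realize}, each $\varphi$ gives a limit. By Lemma \ref{param}, different functions $\varphi$ give different responses, and the response has the form \eqref{limit} exactly when $\varphi$ is constant. In particular, the system is not determinate.
\end{proof}

Together with Proposition \ref{sector}, this yields the following.

\begin{cor}\label{real}
A real system is determinate if and only if \cR{} or \cRs{} holds.
\end{cor}

The two range conditions also have a meaning that does not involve regularization. By a classical solution we mean a function $x:\R_+\to D(A)$ that satisfies \eqref{dae} pointwise, with $Cx$ continuously differentiable and $Cx(0)=0$.

\begin{proposition}
\begin{enumerate}
\item If \eqref{dae} has a classical solution for each $f$ in a dense subset of $L^1(\R_+;\cX_1)$, then \cR{} holds.
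\item The component $u$ of a weak solution is uniquely determined by $f$, for every $f$, if and only if \cRs{} holds.
\end{enumerate}
\end{proposition}

\begin{proof}
For a classical solution, $u=Cx$ is bounded by the energy balance, and $(E-A)x=C(u-\dot u+f)$. Proposition \ref{gap} gives $\Delta(u-\dot u+f)=0$. Integrating against $e^{-t}$ yields $\Delta\hat f(1)=0$. By density, $\Delta=0$.

If \cRs{} holds, then \eqref{laplace} and \eqref{Gform} show that a weak solution with $f=0$ satisfies $(1+s)\hat u=(1-s)K_1\hat u$, so $u=0$. If \cRs{} fails, take $\nu\in\cN$ with $\nu_1\ne0$, and let $\phi(t)=te^{-t}$. By \eqref{laplace}, $\phi\nu$ is a weak solution for $f=(\dot\phi-\phi)\nu_1$, and it has $\hat u(1)\ne0$. A passive solution map gives another one, with $\hat u(1)=F(1)\hat f(1)=0$.
\end{proof}

\begin{rem}
The systems $\frac d{dt}Ex=AQx$ of \cite{ABJM}, with $Q$ invertible and $Q^*E\ge0$, reduce to $Q=I$ on multiplication by $Q^*$. Suppose that the hypotheses of \cite[Theorem 3]{ABJM} hold and that $A$ is maximal dissipative. Then \eqref{ps} gives \cR. If $(E-A)x=Ch$ and $x_n$ is as in \eqref{xn} with $s=1$, then $(E+M_n-A)(x-x_n)=M_nx$. Hence $\|x-x_n\|_{M_n}\le\|M_n^{1/2}x\|\to0$ and $F(1)h=Cx$. It follows that $\cX_0=\cX_1$ and $A_0=CA_rC^{-1}$, where $A_r$ is the reduced operator of \cite{ABJM}. So that semigroup is the strong limit of all regularizations.

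Two differences should be noted. In \cite{ABJM}, dissipativity is required only on a constrained domain, whereas we need it on $D(A)$ for \eqref{reg} to be contractive. Also, our solutions consist of the variables $u$ and $w$, and we do not assert that they come from a function $x$ with values in $\cX$.
\end{rem}

Both cases of Theorem \ref{main} occur for the same equation in different space dimensions.

\begin{example}
Let $\Omega$ be the unit ball in $\R^d$. On $\cX=L^2(\R^d;\C\times\C^d)$, consider the acoustic system
\[
E(p,v)=1_\Omega\,(p,v),\qquad A(p,v)=-(\dv v,\nabla p),\qquad D(A)=H^1\times H(\dv).
\]
Compressibility and density are neglected outside $\Omega$. The system is real and $A$ is skew-adjoint. Dilated test functions supported outside $\Omega$ show that the pencil is irregular. We claim that \emph{the system is determinate if and only if $d\ge3$}.

Let $d\ge3$ and $(h_1,h_2)\in\ran E$. The Lax--Milgram theorem gives $p\in H_0^1(\Omega)$ and $v=h_2-\nabla p$ with $p+\dv v=h_1$ in $\Omega$. For $\chi\in C_c^\infty(\R^d)$, the integral $\int_\Omega(v\cdot\nabla\chi+\chi\dv v)$ depends only on the trace of $\chi$ on $\partial\Omega$. By the trace theorem and Hardy's inequality, it is bounded by $c\|\nabla\chi\|_{L^2(\R^d\setminus\Omega)}$. The Riesz theorem therefore extends $v$ to a field in $H(\dv)$ that is divergence free outside $\Omega$. Extending $p$ by zero proves \eqref{ps}.

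Let $d\le2$ and $(E-A)(p,v)\in\ran E$. Then $\nabla p$ and $\dv v$ vanish outside $\Omega$, so $p\in H_0^1(\Omega)$. There are $\chi_n\in C_c^\infty(\R^d)$, equal to one on $\Omega$, with $\|\nabla\chi_n\|_2\to0$. Hence $\int_\Omega\dv v=-\lim\int v\cdot\nabla\chi_n=0$. Let $\psi$ solve $\dv\nabla\psi=\psi$ in $\Omega$ with $\psi=1$ on $\partial\Omega$. Then
\[
\int_\Omega\big((p+\dv v)\psi+(v+\nabla p)\cdot\nabla\psi\big)=\int_\Omega\dv v=0 .
\]
By Remark \ref{skew}, \cR{} fails. The substitution $v\mapsto-v$ interchanges $A$ and $A^*$, so \cRs{} fails too. Corollary \ref{real} proves the claim.

For $d=1$ the dependence on the regularization can be seen directly. With $M_n=n^{-1}\operatorname{diag}(1,\kappa^2)$ and $\kappa>0$, the exterior imposes the impedance conditions $p(\pm1)=\pm\kappa v(\pm1)$ for every $n$.
\end{example}

\section{Determinacy for Arbitrary Leading Coefficients}\label{sec-all}

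In applications $A$ is usually fixed, while the material coefficients in $E$ may degenerate in many ways. The next theorem identifies the operators $A$ for which no condition on $E$ is needed.

\begin{theorem}\label{all}
For a maximal dissipative operator $A$, the following are equivalent:
\begin{enumerate}
\item system \eqref{dae} is determinate for every bounded $E\ge0$;
\item system \eqref{dae} is determinate for every orthogonal projection $E$ of rank one;
\item the set $\{\langle x,Ax\rangle:x\in D(A),\ \|Ax\|=1\}$ lies in a sector of opening less than $\pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
The third statement is \cS{} for $E=0$. Since $|x|_0\le|x|_E$, it implies \eqref{semi} for every $E$, and hence the first statement. The first clearly implies the second.

Suppose that the third fails. Let $\mathcal H_0$ be the Hilbert space associated with $|\cdot|_0$, to which $A$ and $G$ extend boundedly. Consider the bounded functionals $\xi\mapsto\langle A\xi,x\rangle$ on $\mathcal H_0$, indexed by $x\in D(A)$ with $|x|_0\le1$. Evaluation at $\xi=x$ shows that their norms are unbounded. By the uniform boundedness principle, there is $\xi\in\mathcal H_0$ such that, with $e:=A\xi$, the functional $\langle\cdot,e\rangle$ on $D(A)$ is unbounded for $|\cdot|_0$. Normalize $\|e\|=1$ and put $E:=\langle\cdot,e\rangle e$. We show that all three conditions fail for this $E$.

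There are $p_m\in D(A)$ with $|p_m|_0\to0$ and $\langle p_m,e\rangle=1$, so $(e,0,0)\in\cG$. Take $x_n\in D(A)$ converging to $\xi$ in $\mathcal H_0$. The vectors $x_n-\langle x_n,e\rangle p_{m(n)}$, with $m(n)$ large, show that $(0,e,G\xi)\in\cG$. Thus $(e,G\xi)\in\cN$, and \cRs{} fails. For $g=(e,-te,-tG\xi)$ and small $t>0$,
\[
[g,g]=2t-2t^2\|G\xi\|^2>0 .
\]
By \eqref{Gform}, $\Delta\ne0$, and \cR{} fails.

Finally, take $z_n$ as in \eqref{null} for the seminorm $|\cdot|_0$ and either sign. For fixed $m$, both $\langle Az_n,z_m\rangle$ and, by \eqref{green}, $\langle Az_m,z_n\rangle$ tend to zero as $n\to\infty$. Choose $n>m$ so that both have modulus less than $1/m$. Then choose $|\alpha|^2+|\beta|^2=1$ so that $z_m':=\alpha z_m+\beta z_n$ is orthogonal to $e$. We obtain $|z_m'|_E=|z_m'|_0\to0$ and $\langle Az_m',z_m'\rangle\to\pm i$. So \cS{} fails, and the system is not determinate by Theorem \ref{main}.
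\end{proof}

\begin{cor}\label{closed}
Let $A=J-R$, where $J$ is skew-adjoint with closed range and $R\ge0$ is bounded. Then \cR, \cRs{} and \cS{} hold for every bounded $E\ge0$. Conversely, let $A$ be skew-adjoint and commute with a conjugation. If \eqref{dae} is determinate for every bounded $E\ge0$, then $A$ has closed range.
\end{cor}

\begin{proof}
We have $\|Gx\|=\|R^{1/2}x\|$, and $J$ is bounded below on $(\ker J)^\perp$. Hence
\[
|\Im\langle Ax,x\rangle|=|\langle Jx,x\rangle|\le c\|Jx\|^2\le c'|x|_0^2,
\]
and Proposition \ref{sector} applies. For the converse, Theorem \ref{all} and conjugation give $|\langle Ax,x\rangle|\le c\|Ax\|^2$ for some $c>0$. By the spectral theorem, $A$ has no spectrum in $0<|\lambda|<1/c$.
\end{proof}

\subsection{Coupled Systems}

Let $\Omega\subset\R^d$ be any bounded open set. Biot's equations \cite{Bi}, with inertia of the solid included, can be written for the velocity $v$, pressure $p$, total stress $\tau$ and flux $q$ as
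\begin{align*}
\partial_t(\varrho v)&=\dv\tau,&\partial_t\big(c_0p+\alpha\operatorname{tr}\Sigma(\tau+\alpha pI)\big)&=-\dv q,\\
\partial_t\,\Sigma(\tau+\alpha pI)&=\operatorname{sym}\nabla v,&0&=-\nabla p-\kappa q,
\end{align*}
with $v=0$ and $p=0$ on $\partial\Omega$. Assume that all coefficients are bounded and measurable and that $\alpha$ is real. The density $\varrho$, storage coefficient $c_0$, compliance tensor $\Sigma$ and flow resistivity $\kappa$ are assumed only to be symmetric and nonnegative.

For $x=(v,p,\tau,q)$ in $L^2$, this is a system \eqref{dae} with $A=J-R$, where $Rx=(0,0,0,\kappa q)$,
\[
\langle Ex,x\rangle=\int_\Omega\big(\varrho|v|^2+c_0|p|^2+|\Sigma^{1/2}(\tau+\alpha pI)|^2\big),\qquad J=\begin{bmatrix}0&-\Gamma^*\\ \Gamma&0\end{bmatrix},
\]
and $\Gamma(v,p)=(\operatorname{sym}\nabla v,-\nabla p)$ on $H_0^1(\Omega)^{d+1}$. By Korn's first inequality and Poincar\'e's inequality, $\Gamma$ is closed and has closed range. Hence $J$ has closed range, and Corollary \ref{closed} applies.

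The energy variable of a weak solution is therefore unique, evolves by a contraction semigroup, and is the strong limit of all regularizations. The coefficients may vanish on arbitrary measurable sets, so quasi-static, incompressible and rigid regions can be combined freely.

\section{Conclusion}

For bounded $E\ge0$ and maximal dissipative $A$, we have characterized when \eqref{dae} is wellposed as a singular limit. An approximate form of partial surjectivity is necessary for classical solvability with a dense set of forcings, and it is sufficient for strong convergence to a semigroup. The same condition for $A^*$ is equivalent to uniqueness of the energy variable of weak solutions. When both fail, and the sector condition fails as well, every passive solution map is a singular limit.

The perturbations in Theorem \ref{realize} are nonlocal. For differential operators it would be useful to know which limits remain when $M_n$ must be a multiplication operator. We also leave open when the convergence under \cRs{} alone is strong for every regularization.

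\end{document}
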